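# Asymptotically Optimal Download Time for Hot Data in Coded Storage with I.I.D. Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast hot data can be downloaded from a large storage system when both the code and the scheduling policy are chosen optimally. In the model, $k$ objects are encoded across $n$ servers, each holding one object's worth of data. Requests for single objects arrive as a Poisson process of rate $\lambda$ and do not share downloads. Service times are i.i.d. with a distribution $F$ that has a bounded density, a finite mean, and an interval as its support.

Suppose that $k/n\to R\in(0,1)$ and $\lambda\to\infty$, with $\lambda\le n^{1-\delta}$ for a fixed $\delta>0$. We prove that the optimal mean download time under worst-case object popularity tends to $F^{-1}(R)$. For exponential servers of rate $\mu$, this is $\mu^{-1}\ln\frac1{1-R}$. The lower bound covers nonlinear codes and policies that know all service times in advance. A systematic availability code with first-come first-served queues attains it. We also find the exact region of download times that online policies can achieve for finitely many classes of hot objects.

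## I. Introduction

Redundant storage gives a user several ways to read the same object. Availability codes provide many disjoint recovery groups per object, so many users can read one *hot* object at once. However, a recovery group must wait for several servers. Contacting extra servers hides the slow ones, but it takes service away from other requests.

Aktaş, Kadhe, Soljanin and Sprintson [1] studied this tension under Fork-Join (FJ) access, in which each request is sent to all of its recovery options. They obtained exact download times at low traffic, and bounds and approximations when queues form. They named as the ultimate goal the joint design of codes and redundancy strategies that minimize download delay. This paper solves that problem asymptotically for hot data, at any fixed storage overhead greater than one.

**Contributions and organization of the paper:** We require the code to perform well for every popularity vector, since the hot object is unknown when the data is encoded. Let $F$ be the service time distribution, subject to the assumptions of Section II, and let $R$ be the code rate. For arrival rates $1\ll\lambda\le n^{1-\delta}$, the optimal download time tends to $F^{-1}(R)$ (Theorem 1). This is also the limiting time needed to read *all* $k$ objects from an idle system with a maximum distance separable (MDS) code.

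The value $F^{-1}(R)$ is a sharp threshold for throughput. For any smaller deadline, every code has an object that online policies can deliver on time only at a bounded rate, however many servers there are (Theorem 2). For any larger deadline, a single code and policy handle $n^{1-\delta}$ requests per unit time and deliver almost all of them on time (Theorem 3).

When hot objects have different targets, an object with target $\tau$ costs asymptotically $1/F(\tau)$ servers (Theorem 4). For exponential service we give finite-length lower bounds, and we determine the order of convergence in $\lambda$ up to a logarithmic factor (Theorem 5).

The converse avoids the state space of the queues. From the viewpoint of one request, an online policy is a decision tree that explores service times. When an object is hot, no server can give much time to a typical request for it. This forces the probability of recovering the object from a random set of servers to have a sharp threshold. An entropy inequality then limits where the thresholds of the $k$ objects can lie.

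**Related work:** The closest works, [1] and [2], analyze hot-data download for prescribed codes and access schemes. Download of an entire MDS-coded file is studied in [3], and optimal scheduling for that task in [4]. The service rate region [5] describes the loads that a code supports, without a delay constraint. Random access in DNA storage [6], [7] optimizes the code for a single request, with no competition for servers. To our knowledge, the optimum over both codes and policies under queueing had not been determined for hot data.

Our proofs use several known ideas. Katz and Trevisan [8] bounded the length of smoothly decodable codes by combining random sampling with entropy. Lemma 1 is a form of the priority encoding inequality of Albanese et al. [9]. Lemma 2 is a one-sided form of the decision tree inequality of O'Donnell, Saks, Schramm and Servedio [10], proved by their hybrid method. The offline converse uses a theorem of Talagrand [11]. Kudekar et al. [12] combined sharp thresholds with entropy to show that Reed–Muller codes achieve erasure capacity.

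Our construction uses the lifted codes of Guo, Kopparty and Sudan [13]. High-rate local codes were combined with short MDS codes in [14], and random lines were used for load balancing in [15].

Section II gives the model and Section III states the results. Section IV develops the tools for the converse, and Section V constructs the optimal system. Section VI proves the theorems.

## II. System Model

**Data Storage Model:** The objects $f_1,\dots,f_k$ belong to a finite alphabet $\Sigma$ with $|\Sigma|\ge2$, chosen by the designer. An $(n,k)$ code is any injective map $\Sigma^k\to\Sigma^n$, and server $j$ stores the coordinate $X_j$. A set $V\subseteq[n]$ *recovers* object $i$ if $f_i$ is a function of $X_V=(X_j)_{j\in V}$.

**Request Arrival and Service Models:** The system starts empty. Requests arrive at the times $A_1<A_2<\cdots$ of a Poisson process of rate $\lambda$. Each asks independently for object $i$ with probability $p_i$, and we put $\lambda_i=\lambda p_i$.

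The copy of request $m$ at server $j$ needs $S_{m,j}$ units of service. These times are i.i.d. with distribution function $F$ and are independent of the requests. Throughout, $F$ has a bounded density and a finite mean, and it is strictly increasing where $0<F<1$. Exponential, shifted exponential and finite-mean Pareto distributions all qualify. For $S\sim F$, define
$$\nu=\sup_{x>0}\frac{F(x)}{\mathbb E\min\{S,x\}}.$$
The bounded density makes $\nu$ finite. For $S\sim\mathrm{Exp}(\mu)$, the model of [1], we have $\nu=\mu$.

**Content Access Model:** Each server supplies at most one unit of service per unit time. A *policy* divides this service among the requests present. It may randomize, idle, and delay, interrupt, resume or cancel copies. Service times are not redrawn after an interruption. A request departs once the servers that have finished *its own* copies recover its object. Its download time $T_m$ is the time from arrival to departure.

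An *online* policy learns service times only by observing completions. Thus, changing $S_{m,j}$ does not alter the schedule until that copy has received the smaller of the old and new values. An *offline* policy may know all arrivals and service times in advance.

**Notation:** Let $\bar T=\limsup_M \frac1M\sum_{m\le M}\mathbb E T_m$. If $\lambda_i>0$, let $T^{(i)}_m$ be the download time of the $m$th request for object $i$, and put
$$\bar T_i=\limsup_M\frac1M\sum_{m\le M}\mathbb E T^{(i)}_m,\qquad \Phi_i(s)=\limsup_M\frac1M\sum_{m\le M}\mathrm P\{T^{(i)}_m\le s\}.$$
So $\lambda_i\Phi_i(s)$ is the rate at which object $i$ is delivered within deadline $s$. The optimal download time is
$$T^*(n,k,\lambda)=\inf_{\text{codes}}\ \sup_{(p_1,\dots,p_k)}\ \inf_{\text{online policies}}\bar T .$$
The *hot-data regime* is the limit $n\to\infty$, $\lambda\to\infty$, with $\lambda\le n^{1-\delta}$ for a fixed $\delta\in(0,1)$.

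## III. Download Time Under Hot-Data Regime

### A. Download Time Characterization

**Theorem 1.** *In the hot-data regime with $k/n\to R\in(0,1)$,*
$$T^*(n,k,\lambda)\to F^{-1}(R).$$
*The limit is the same if offline policies are allowed. For $\mathrm{Exp}(\mu)$ service it equals $\frac1\mu\ln\frac1{1-R}$.*

The next two theorems describe the two sides of this threshold.

**Theorem 2.** *Let $\Delta>0$ and $0<F(\tau)\le k/n-\Delta$. Every $(n,k)$ code has an object $i$ for which the following hold.*

*(a) Under every online policy and all traffic with $\lambda_i>0$,*
$$\lambda_i\Phi_i(\tau)\le\frac{2\nu}{\Delta}\ln\frac2\Delta .$$

*(b) Under every offline policy and all traffic with $\lambda_i\ge2\nu$, we have $\Phi_i(\tau)\le C/\ln(\lambda_i/\nu)$, where $C$ depends only on $F(\tau)$ and $\Delta$.*

**Theorem 3.** *Fix $\delta\in(0,1)$ and let $k/n\to R\in(0,1)$. For large $n$ there are a systematic linear $(n,k)$ code and an online policy, both depending only on $n,k,\delta$, such that*
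$$\mathbb E\big(T_m-F^{-1}(R)\big)^+\le\varepsilon_n,\qquad \varepsilon_n\to0.$$
*The bound is uniform over $m$, over $\lambda\le n^{1-\delta}$, and over all fixed sequences of requested objects.*

**Remark 1.** Exponential servers finish at most $n\mu$ copies per unit time on average, so the exponent $1-\delta$ cannot be raised above $1$. The assumption $\lambda\to\infty$ is also needed, since an MDS code has mean download time $R/\mu$ at low traffic [1, Lemma 2]. Table I compares the two values.

*Table I. Mean download time multiplied by $\mu$.*

| Storage overhead $1/R$ | MDS code, low traffic | Optimum, hot-data regime |
|---|---|---|
| $3/2$ | 0.67 | 1.10 |
| $7/3$ | 0.43 | 0.56 |
| $3$ | 0.33 | 0.41 |

### B. Unequal Download Times

Divide the objects into a fixed number of classes. Class $c$ has $k_c$ objects, with $k_c/n\to R_c>0$, and a target $\tau_c$ with $0<F(\tau_c)<1$. Call the targets *achievable* if there are codes and numbers $\varepsilon_n\to0$ with the following property. For every popularity vector, some online policy gives $\bar T_i\le\tau_c+\varepsilon_n$ for every class $c$ and every object $i$ in it with $p_i>0$.

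**Theorem 4.** *In the hot-data regime, the targets are achievable if and only if*
$$\sum_c\frac{R_c}{F(\tau_c)}\le1 .$$

### C. Bounds at Finite Arrival Rates

**Theorem 5.** *Let service times be $\mathrm{Exp}(\mu)$, and write $\tau_R=\frac1\mu\ln\frac1{1-R}$.*

*(a) Fix an $(n,k)$ code and a set $\mathcal H$ of objects. For each $i\in\mathcal H$, choose any traffic and any online policy such that $N_i=\lambda_i\bar T_i\in[1,\infty)$. The choices may differ between objects. Then*
$$\sum_{i\in\mathcal H}\frac{N_i-1}{N_i+\ln N_i}\cdot\frac1{1-e^{-\mu\bar T_i}}\le n .$$

*(b) If $R=k/n<1$ and $\lambda>\mu/R$, then*
$$T^*(n,k,\lambda)\ge\tau_R-\frac1\lambda\Big(\ln\frac{\lambda R}{\mu}+\frac1{1-R}\Big).$$

*(c) If $\lambda$ is fixed and $k/n\to R\in(0,1)$, then*
$$\limsup_{n\to\infty}T^*(n,k,\lambda)\le\tau_R-\frac{\mu\tau_R}{\lambda+\mu}+\frac{\mu}{(\lambda+\mu)^2}.$$

**Remark 2.** In steady state, Little's law identifies $N_i$ as the mean number of concurrent readers of object $i$. Parts (b) and (c) show that, in a large system with large $\lambda$, the best saving over $\tau_R$ has order between $1/\lambda$ and $(\ln\lambda)/\lambda$.

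The proofs are given in Section VI, after the lemmas of the next two sections.

## IV. Recovery from Random Sets of Servers

Let $V_z$ contain each server independently with probability $z$, and define
$$g_i(z)=\mathrm P\{V_z\text{ recovers }i\}.$$
This function depends only on the code. It satisfies $g_i(0)=0$, and $g_i(z)<1$ for $z<1$.

For a fixed object, the *influence* $I_j(z)$ is the probability that $V_z\cup\{j\}$ recovers the object while $V_z\setminus\{j\}$ does not. Differentiating the product measure gives the Margulis–Russo formula $g_i'(z)=\sum_jI_j(z)$.

### A. The Storage Constraint

**Lemma 1.** *For every $(n,k)$ code and all $z_1,\dots,z_k\in(0,1]$,*
$$\sum_{i=1}^k\frac{g_i(z_i)}{z_i}\le n. \tag{1}$$
*In particular, for each $z\in(0,1]$ some object satisfies $g_i(z)\le zn/k$.*

*Proof.* Let the objects be independent and uniform, and take entropies in base $|\Sigma|$. Relabel so that $z_1\le\dots\le z_k$. Independently of the data, couple sets $\emptyset=V^0\subseteq V^1\subseteq\dots\subseteq V^k$ so that $V^i$ is distributed as $V_{z_i}$. Put
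$$h_{i,j}=\mathbb E\,H\big(X_j\mid f_1,\dots,f_i,\;X_{V^i\cap[j-1]}\big),$$
where the expectation is over $V^i$.

If a fixed set $V$ recovers $i$, then $I(f_i;X_V\mid f_{<i})=1$. Hence
$$
\begin{aligned}
g_i(z_i)&\le\mathbb E\,I(f_i;X_{V^i}\mid f_{<i})\\
&\overset{(a)}=z_i\sum_j\Big(\mathbb E\,H(X_j\mid f_{<i},X_{V^i\cap[j-1]})-h_{i,j}\Big)\\
&\overset{(b)}\le z_i\sum_j(h_{i-1,j}-h_{i,j}).
\end{aligned}
$$
Here (a) uses the chain rule and the independence of $\{j\in V^i\}$ from $V^i\cap[j-1]$, and (b) uses $V^{i-1}\subseteq V^i$. Divide by $z_i$ and sum over $i$. The right side telescopes to at most $\sum_jH(X_j)\le n$. ∎

### B. The Queueing Constraint

**Lemma 2.** *Let $\xi=(\xi_e)$ be finitely many independent bits, and let $\mathcal A$ be an increasing set of bit vectors. Let $\beta_e$ be the probability that $\xi\notin\mathcal A$ but setting $\xi_e=1$ puts $\xi$ in $\mathcal A$. Suppose a deterministic algorithm reads distinct bits adaptively. If an event $E$ is determined by its transcript and implies $\xi\in\mathcal A$, then*
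$$\mathrm P\{E\}\,\mathrm P\{\xi\notin\mathcal A\}\le\sum_e\mathrm P\{e\text{ is read and }\xi_e=1\}\,\beta_e .$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$. Form $\omega^h$ from $\xi$ by replacing the first $h$ bits read with the corresponding bits of $\xi'$. Given the positions and values of the first $h$ readings, $\omega^h$ has the original law of $\xi$. In particular, the final vector $\omega$ has that law and is independent of the transcript. The left side of the inequality therefore equals $\mathrm P\{E,\ \omega\notin\mathcal A\}$.

On this event $\omega^0=\xi\in\mathcal A$, so some step $h$ has $\omega^{h-1}\in\mathcal A$ and $\omega^h\notin\mathcal A$. The bit $e$ read at that step has $\xi_e=1$, and $\omega^h$ lies in the event that defines $\beta_e$. For given $h$ and $e$, these conditions have joint probability
$$\mathrm P\{e\text{ is read at step }h,\ \xi_e=1\}\,\beta_e.$$
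Summing over $h$ and $e$ proves the lemma. ∎

The next lemma turns the performance of any online policy into a property of the code.

**Lemma 3.** *Under any online policy, if $\lambda_i>0$ and $F(s)<1$, then*
$$\ln\frac1{1-g_i(F(s))}\ge\frac{\lambda_i}{\nu}\int_0^s\Phi_i(u)\,\frac{dF(u)}{1-F(u)}. \tag{2}$$
*For exponential service, this implies*
$$1-g_i(F(s))\le e^{-\lambda_i(s-\bar T_i)}. \tag{3}$$

*Proof.* Fix $s$ with $z=F(s)\in(0,1)$, and tag the $m$th request for object $i$. Write $S_j$ for its service time at server $j$. Let $a_{m,j}$ be the service it receives there within time $s$ of its arrival.

*Step 1: encode the service times by bits.* Fix an integer $L$, and define $\theta$ by $(1-\theta)^L=1-z$. Choose $0=y_0<y_1<\dots<y_L=s$ with $F(y_l)=1-(1-\theta)^l$, and put $y_{L+1}=\infty$.

Take independent Bernoulli$(\theta)$ bits $\xi_{j,l}$ for $j\in[n]$ and $l\in[L]$. Also take independent candidates $S_{j}^{l}$ for $l\in[L+1]$, drawn from $F$ conditioned on $(y_{l-1},y_l]$. Set $S_j=S_j^l$, where $l$ is the position of the first one in row $j$, or $l=L+1$ if the row has none. Then the $S_j$ are i.i.d. with law $F$.

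Let $\mathcal A$ be the event that the rows containing a one form a set that recovers $i$. This event is increasing, its probability is $g_i(z)$, and $\beta_{(j,l)}=(1-z)I_j(z)$.

*Step 2: simulate the policy by a decision tree.* Condition on all arrivals and requested objects, the policy's randomness, the service times of the other requests, and the candidates. Simulate the system until time $s$ after the tagged arrival.

First read $\xi_{j,1}$ for every $j$. Afterwards, read $\xi_{j,l}$ when copy $j$ has received $y_{l-1}$ units of service, provided that the earlier bits of its row are zero. Break ties by server index.

Between readings, each $S_j$ is either known, or known to exceed a level $y_l$ that the service of copy $j$ has not passed. Since the policy is online, the bits already read determine the schedule up to the next reading. The simulation is therefore an algorithm as in Lemma 2. Its transcript determines the event $E=\{T_m^{(i)}\le s\}$, and $E$ implies $\xi\in\mathcal A$.

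At most one bit equal to one is read in each row. Applying Lemma 2 and removing the conditioning gives
$$\mathrm P\{T_m^{(i)}\le s\}\,(1-g_i(z))\le(1-z)\sum_j\mathrm P\{\text{a one is read in row }j\}\,I_j(z). \tag{4}$$

*Step 3: charge each one to server time.* Let $x_j$ be the value that $a_{m,j}$ would take if $S_j$ were replaced by $s+1$. It is independent of row $j$ and of $S_j$. The online property gives $a_{m,j}=\min\{S_j,x_j\}$.

A one is read in row $j$ only if the first one of that row is in a position $l$ with $y_{l-1}\le x_j$. Position $l$ holds the first one with probability $F(y_l)-F(y_{l-1})\le\theta$. So, given $x_j$, a one is read with probability at most
$$F(x_j)+\theta\le\nu\,\mathbb E[\min\{S_j,x_j\}\mid x_j]+\theta .$$
Substitute this into (4) and let $L\to\infty$, so that $\theta\to0$:
$$\mathrm P\{T_m^{(i)}\le s\}\,(1-g_i(z))\le\nu(1-z)\sum_j\mathbb E[a_{m,j}]\,I_j(z). \tag{5}$$

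*Step 4: average over requests.* Let $A^{(i)}_M$ be the arrival time of the $M$th request for $i$. Server capacity gives $\sum_{m\le M}a_{m,j}\le A^{(i)}_M+s$, and $\mathbb EA^{(i)}_M=M/\lambda_i$. Averaging (5) over $m\le M$ and letting $M\to\infty$ yields
$$\frac{g_i'(z)}{1-g_i(z)}\ge\frac{\lambda_i}{\nu}\cdot\frac{\Phi_i(s)}{1-z},\qquad z=F(s).$$
Integration with respect to $F$ gives (2).

For exponential service, the right side of (2) is $\lambda_i\int_0^s\Phi_i(u)\,du$. Every nonnegative random variable $T$ satisfies $\int_0^s\mathrm P\{T\le u\}\,du\ge s-\mathbb ET$. The reverse Fatou lemma then gives $\int_0^s\Phi_i(u)\,du\ge s-\bar T_i$, which proves (3). ∎

## V. The Fork-Join Random-Line System (FJ-RL)

### A. The Code

Fix $d\ge2$ and let $q=2^\ell$. Over a finite field $\Sigma$ of characteristic two, let $\mathcal L$ be the space of functions $\mathbb F_q^d\to\Sigma$ that sum to zero on every affine line. The next lemma is due to Guo, Kopparty and Sudan [13]. We include its short proof.

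**Lemma 4.** *For fixed $d$, we have $\dim\mathcal L=(1-o(1))q^d$ as $q\to\infty$.*

*Proof.* The parity checks have coefficients $0$ and $1$, so the dimension does not depend on $\Sigma$. Take $\Sigma=\mathbb F_q$. The monomials $x_1^{e_1}\cdots x_d^{e_d}$ with $0\le e_i<q$ are linearly independent functions.

Call a monomial *good* if there are $d$ consecutive positions at which the $\ell$-bit expansions of all the $e_i$ vanish. The fraction of monomials that are not good is at most $(1-2^{-d^2})^{\lfloor\ell/d\rfloor}$, which tends to zero. It suffices to show that good monomials lie in $\mathcal L$.

On a line with parameter $u$, a monomial is a linear combination of powers $u^{c_1+\dots+c_d}$, where the binary support of $c_i$ is contained in that of $e_i$. The sum of $u^c$ over $\mathbb F_q$ vanishes unless $c$ is a positive multiple of $q-1$.

Suppose that the monomial is good and that $q-1$ divides $\sum_ic_i$. Rotate the bits of all the $c_i$ so that the common zeros occupy the top $d$ positions, and call the results $c_i'$. Rotation is multiplication by a power of two modulo $q-1$, so $q-1$ divides $\sum_ic_i'$. But
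$$\sum_ic_i'\le d(2^{\ell-d}-1)<q-1.$$
Thus every $c_i$ is zero, and the monomial sums to zero on the line. ∎

Now let $k/n\to R\in(0,1)$ and $d=\lceil3/\delta\rceil$. Let $q$ be the largest power of two with $q^{d+1}\le n$, and set
$$B=\lfloor n/q^d\rfloor\ge q,\qquad b=\lceil k/\dim\mathcal L\rceil .$$
By Lemma 4, $b/B\to R$. Choose $\Sigma$ with at least $B$ elements.

Encode the objects systematically into $b$ codewords of $\mathcal L$, padding with zeros. Each point of $\mathbb F_q^d$ then carries $b$ symbols. Encode these with a systematic $(B,b)$ Reed–Solomon code, and store the result on a *block* of $B$ servers reserved for that point. At most $n$ servers are used, and the others store zero.

An object stored at the point $x$ lies on $t=(q^d-1)/(q-1)$ lines. After $x$ is removed, these *punctured lines* are disjoint. Any $b$ servers from each block of one punctured line recover the object. The code therefore has availability $t$ and locality $b(q-1)$.

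### B. The Access Policy

Each request picks one punctured line of its object, uniformly and independently. It forks to all servers in the blocks of that line. Servers work first-come first-served, and outstanding copies are cancelled when their request departs.

**Lemma 5.** *Fix $\tau>F^{-1}(R)$. In FJ-RL, $T_m\le\tau+U_m$, where $U_m\ge0$ depends only on the first $m$ requests. Moreover, $\mathbb EU_m\to0$ as $n\to\infty$, uniformly over $m$, over $\lambda\le n^{1-\delta}$, and over fixed sequences of requested objects.*

*Proof. Step 1: an isolated request.* For request $m$, take the $b$th smallest service time in each of its $q-1$ blocks, and let $Y_m$ be the largest of these. Put $Z_m=(Y_m-\tau)^+$. The $Z_m$ are i.i.d. and independent of the arrival times.

Let $\epsilon=(F(\tau)-R)/2$. For large $n$ we have $b\le(F(\tau)-\epsilon)B$, so Hoeffding's inequality gives
$$\mathrm P\{Y_m>\tau\}\le qe^{-2\epsilon^2B}.$$
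If $Y_m>y$, then at least $\epsilon B$ service times in some block exceed $y$. For $y\ge y_*=\max\{\tau,4^{1/\epsilon}\mathbb ES\}$, a union bound and Markov's inequality give
$$\mathrm P\{Y_m>y\}\le q2^B(\mathbb ES/y)^{\epsilon B}\le q2^{-B}(y_*/y)^{\epsilon B}.$$
Integrating these bounds shows that $\mathbb EZ_m$ and $\mathbb EZ_m^2$ are exponentially small in $q$. Since $\lambda\le n<(2q)^{d+1}$,
$$\mathbb EZ_m\to0,\qquad\lambda\mathbb EZ_m\to0,\qquad\lambda\mathbb EZ_m^2\to0. \tag{6}$$

*Step 2: chains of conflicts.* Two requests *conflict* if their punctured lines meet. Once request $m$ has arrived and all earlier conflicting requests have left, each of its unfinished copies is in service. Its departure time $D_m$ therefore satisfies
$$D_m\le Y_m+\max\big(\{A_m\}\cup\{D_{m'}:m'<m,\ m'\text{ conflicts with }m\}\big). \tag{7}$$

A *chain* is a sequence $m=m_0>m_1>\dots>m_h$, with $h\ge0$, in which consecutive requests conflict. Iterating (7) gives
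$$T_m\le Y_m+\max_{\text{chains}}\Big(\sum_{l=1}^hY_{m_l}-(A_m-A_{m_h})\Big)\le\tau+Z_m+W'+W'',$$
where
$$W'=\max_{\text{chains}}\Big(h\tau-\frac{A_m-A_{m_h}}2\Big),\qquad W''=\max_{m'\le m}\Big(\sum_{l=m'}^{m-1}Z_l-\frac{A_m-A_{m'}}2\Big).$$
Take $U_m=Z_m+W'+W''$.

*Step 3: the two waiting terms.* The variable $W''$ is a waiting time in an initially empty M/G/1 queue with arrival rate $2\lambda$ and service times $Z_l$. Its mean is at most the stationary mean. By the Pollaczek–Khinchine formula and (6),
$$\mathbb EW''\le\frac{\lambda\mathbb EZ_m^2}{1-2\lambda\mathbb EZ_m}\to0 .$$

A fixed punctured line meets at most $q-1$ of the $t$ disjoint choices of another request. A given index sequence with $h$ links is therefore a chain with probability at most $\gamma^h$, where $\gamma=(q-1)/t\le q^{2-d}$. This event is independent of the arrival times.

An interarrival time $G$ has $\mathbb Ee^{-G/2}=\alpha=\lambda/(\lambda+\frac12)$, and $\sum_{r\ge1}\alpha^r=2\lambda$. Use $x^+\le e^x$, bound the maximum by a sum, and sum over the gaps $m_{l-1}-m_l$. This gives
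$$\mathbb EW'\le\sum_{h\ge1}(2\lambda\gamma e^\tau)^h .$$
Finally,
$$\lambda\gamma\le(2q)^{(d+1)(1-\delta)}q^{2-d}\le2^{d+1}q^{-\delta}\to0,$$
so $\mathbb EW'\to0$. ∎

## VI. Proofs of Theorems 1–5

*Proof of Theorem 2.* Put $z_0=F(\tau)$ and $z_1=z_0+\Delta/2<1$. By Lemma 1, some object $i$ satisfies
$$g_i(z_1)\le z_1n/k\le1-\Delta/2. \tag{8}$$

**Part (a).** Apply (2) with $s=F^{-1}(z_1)$. By (8), its left side is at most $\ln(2/\Delta)$. Since $\Phi_i$ is nondecreasing, its right side is at least $\lambda_i\Phi_i(\tau)\Delta/(2\nu)$.

**Part (b).** We use Talagrand's theorem [11] in the following form. Let $g(z)$ be the probability that $V_z$ belongs to an increasing family of sets. If $z\in[z_0,z_1]$ and all influences at $z$ are at most $\eta<1$, then
$$g(z)(1-g(z))\ln(1/\eta)\le C_0\,g'(z), \tag{9}$$
where $C_0$ depends only on $z_0$ and $z_1$. We will delete a few servers so that this theorem applies.

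For $J\subseteq[n]$, let $g^J(z)$ be the probability that $V_z\setminus J$ recovers $i$. Consider the first $M$ requests for $i$. For any $x>0$, the number whose copy at server $j$ finishes within time $\tau$ of arrival is at most
$$\#\{\text{those with service time at most }x\text{ at }j\}+(A_M^{(i)}+\tau)/x .$$
Use $F(x)\le\nu x$ and take $x=(\nu\lambda_i)^{-1/2}$. The long-run expected fraction of such requests is then at most $2\sqrt{\nu/\lambda_i}$.

If a request meets the deadline without a finished copy in $J$, then the servers outside $J$ with service time at most $\tau$ recover $i$. Hence, for every policy,
$$\Phi_i(\tau)\le g^J(z_0)+2|J|\sqrt{\nu/\lambda_i}. \tag{10}$$

Let $L=\lceil(\lambda_i/\nu)^{1/6}\rceil$. By enlarging $C$, we may assume that $Lz_0\ge4$. Divide $[z_0,z_1]$ into $L$ equal cells, and let $\Gamma$ be the set of their $L+1$ endpoints. Choose $J$ to minimize
$$\sum_{z\in\Gamma}g^J(z)+|J|/L .$$
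Comparison with $\emptyset$ gives $|J|\le L(L+1)$. Comparison with $J\cup\{j\}$ gives $0\le g^J-g^{J\cup\{j\}}\le1/L$ at every point of $\Gamma$.

On some cell $[z',z'']$, the function $g^J$ increases by at most $1/L$. By the mean value theorem, this cell contains a point $z$ with $(g^J)'(z)\le2/\Delta$. At that point, the influence of any server $j$ on the family defining $g^J$ is
$$\frac{g^J(z)-g^{J\cup\{j\}}(z)}{z}\le\frac{g^J(z'')-g^{J\cup\{j\}}(z')}{z_0}\le\frac2{Lz_0}.$$
Also $1-g^J(z)\ge\Delta/2$ by (8), and $g^J(z_0)\le g^J(z)$. Combining (9) and (10),
$$\Phi_i(\tau)\le\frac{4C_0}{\Delta^2\ln(Lz_0/2)}+2L(L+1)\sqrt{\nu/\lambda_i}.$$
The first term is $O(1/\ln(\lambda_i/\nu))$ and the second is $O((\lambda_i/\nu)^{-1/6})$. ∎

*Proof of Theorem 3.* The FJ-RL system does not depend on $\tau$ or $F$. Apply Lemma 5 and let $\tau\downarrow F^{-1}(R)$. ∎

*Proof of Theorem 1.* Theorem 3 gives the upper bound.

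For the lower bound, fix $\tau$ with $0<F(\tau)<R$, and put $\Delta=(R-F(\tau))/2$. For large $n$ and any code, direct all traffic to the object $i$ of Theorem 2. By part (b), $\Phi_i(\tau)\to0$, uniformly over codes and over online and offline policies. Thus $\bar T\ge\tau(1-\Phi_i(\tau))=\tau-o(1)$. Let $\tau\uparrow F^{-1}(R)$. ∎

*Proof of Theorem 4.* **Sufficiency.** Give class $c$ its own pool of $n_c=\lfloor nR_c/F(\tau_c)\rfloor$ servers. The pools use at most $n$ servers in total, and $k_c/n_c\to F(\tau_c)$. For large $n$, requests for class $c$ form a Poisson process of rate at most $n_c^{1-\delta/2}$. Apply Theorem 3 to each pool.

**Necessity.** Fix $s_c>\tau_c$ with $F(s_c)<1$. Direct all traffic to an object $i$ of class $c$, and use a policy that meets its target. Markov's inequality gives $\Phi_i(u)\ge1-(\tau_c+\varepsilon_n)/u$. The integral in (2), with $s=s_c$, is therefore bounded away from zero for large $n$.

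Since $\lambda\to\infty$, it follows that $g_i(F(s_c))\to1$, uniformly over the class. This conclusion concerns only the code, so it holds for all objects at once. Lemma 1 now gives $\sum_cR_c/F(s_c)\le1$. Let $s_c\downarrow\tau_c$. ∎

*Proof of Theorem 5.* **Part (a).** Take $s_i=\bar T_i+(\ln N_i)/\lambda_i$. By (3), $g_i(F(s_i))\ge1-1/N_i$. Since $F$ is concave,
$$F(s_i)\le\Big(1+\frac{\ln N_i}{N_i}\Big)F(\bar T_i).$$
Substitute both bounds into (1) and discard the terms outside $\mathcal H$.

**Part (b).** Choose $s$ with $F(s)=R-\mu/\lambda$. By Lemma 1, some object has $1-g_i(F(s))\ge\mu/(\lambda R)$. With all traffic directed to it, (3) gives $\bar T\ge s-\lambda^{-1}\ln(\lambda R/\mu)$. Finally,
$$s=\tau_R-\frac1\mu\ln\Big(1+\frac{\mu}{\lambda(1-R)}\Big)\ge\tau_R-\frac1{\lambda(1-R)}.$$

**Part (c).** Use FJ-RL with $\delta=1/2$ and one addition. An arriving request also sends a *probe* copy to its systematic server, provided that this server holds no ordinary copy. The probe is cancelled at the next arrival to the system. Probes never delay other copies, so (7) and Lemma 5 remain valid. Fix $\tau>\tau_R$.

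Let $\pi_m$ be the total popularity of the objects stored on the punctured line of request $m$. Then $\pi_m\le1$ and $\mathbb E\pi_m\le1/t$. Later arrivals are independent of $(\pi_m,U_m)$. The expected number of probes that request $m$ prevents is therefore at most
$$\lambda\,\mathbb E[\pi_m(\tau+U_m)]\le\lambda(\tau/t+\mathbb EU_m)\to0 .$$
So all but a vanishing fraction of requests send a probe.

Let $S$ be the service time of request $m$ at its systematic server, and let $G=A_{m+1}-A_m$. If the probe is sent and $S<G$, then $T_m\le S$. Consequently,
$$T_m\le U_m+\tau\mathbf 1\{\text{no probe is sent}\}+\tau\mathbf 1\{S\ge G\}+S\,\mathbf 1\{S<G\}.$$
Taking long-run averages of expectations gives, uniformly over popularity vectors,
$$\bar T\le\frac{\tau\lambda}{\lambda+\mu}+\frac{\mu}{(\lambda+\mu)^2}+o(1).$$
Let $\tau\downarrow\tau_R$. ∎

## VII. Conclusions and Future Directions

In the hot-data regime with i.i.d. service times, the optimal download time under worst-case popularity is the $R$-quantile of the service time distribution. No code or policy improves on it asymptotically, even with advance knowledge of the service times. An availability code attains it when each request forks to one random group of servers that has its own MDS protection against stragglers.

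Three questions remain open. First, the construction needs very large $n$, and each request contacts $O(n^{2/(d+1)})$ servers. The optimum under a limit on the number of contacted servers is not determined here. Second, we do not know whether the logarithm in Theorem 5(b) is necessary. Third, our proofs use the independence of service times, and slowdowns that persist across requests may lead to a different limit.

## References

[1] M. F. Aktaş, S. Kadhe, E. Soljanin, and A. Sprintson, "Download time analysis for distributed storage codes with locality and availability," arXiv:1912.09765.

[2] M. F. Aktaş, E. Najm, and E. Soljanin, "Simplex queues for hot-data download," arXiv:1804.06489.

[3] G. Joshi, Y. Liu, and E. Soljanin, "On the delay-storage trade-off in content download from coded distributed storage systems," arXiv:1305.3945.

[4] S. Chen et al., "When queueing meets coding: Optimal-latency data retrieving scheme in storage clouds," arXiv:1404.6687.

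[5] M. Aktaş, G. Joshi, S. Kadhe, F. Kazemi, and E. Soljanin, "Service rate region: A new aspect of coded distributed system design," arXiv:2009.01598.

[6] C. Hofmeister, R. Bitar, and E. Yaakobi, "Random access expectation in DNA data storage: Asymptotic analysis through fountain codes," arXiv:2605.10919.

[7] D. Bar-Lev, O. Elishco, and R. Gabrys, "A π/4 lower bound for random access in symmetric linear ensembles under optimal decoding," arXiv:2610.38446.

[8] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," in *Proc. STOC*, 2000.

[9] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[10] R. O'Donnell, M. Saks, O. Schramm, and R. A. Servedio, "Every decision tree has an influential variable," in *Proc. FOCS*, 2005.

[11] M. Talagrand, "On Russo's approximate zero-one law," *Ann. Probab.*, vol. 22, 1994.

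[12] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," arXiv:1601.04689.

[13] A. Guo, S. Kopparty, and M. Sudan, "New affine-invariant codes from lifting," in *Proc. ITCS*, 2013.

[14] S. Kopparty, O. Meir, N. Ron-Zewi, and S. Saraf, "High-rate locally correctable and locally testable codes with sub-polynomial query complexity," *J. ACM*, vol. 64, 2017.

[15] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Batch codes and their applications," in *Proc. STOC*, 2004.
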